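\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}
\usepackage{algorithm,algorithmic,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp parameter conditions for the inertial alternating direction method of multipliers with one strongly convex or smooth block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
Yang and Tang proved that an inertial alternating direction method of multipliers (ADMM) converges under a problem-independent bound on its inertia $\alpha$ and relaxation $\lambda$. We prove a convergence theorem in Hilbert spaces that contains theirs and takes into account a modulus $\kappa\ge0$ of strong convexity or smoothness of one block. Every $\kappa>0$ enlarges the best known parameter range. When $\kappa>0$ and either $\alpha\le1/2$ or $\kappa\le1/9$, two explicit inequalities are necessary and sufficient for convergence on all problems with this modulus. A periodic orbit shows that these inequalities are no longer sufficient when $\alpha$ and $\kappa$ are both large.

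\section{Introduction}

Let $H,H_1,H_2$ be real Hilbert spaces. This paper is concerned with the problem
\begin{equation}\label{P}
\min_{u\in H_1,\,v\in H_2}\ F(u)+G(v)\qquad\textrm{s.t.}\quad Mu+Nv=b,
\end{equation}
in which $F$ and $G$ are proper lower semicontinuous convex functions, $M:H_1\to H$ and $N:H_2\to H$ are bounded and linear, and $b\in H$.

The ADMM \cite{GM,GaM} treats the two blocks of (\ref{P}) in turn. It coincides with Douglas-Rachford splitting for the dual problem \cite{EB}, so it can be combined with the inertial step of Alvarez and Attouch \cite{AA}. Bo\c{t} and Csetnek \cite{BC} did this for $N=-I$ and $b=0$, using the results of \cite{BCH}. Yang and Tang \cite{YT} treated the general constraint, and their method is Algorithm \ref{alg} below. Their main theorem \cite[Theorem 3.1]{YT} gives weak convergence when $M$ and $N$ are bounded below, the inertial parameters $\alpha_k\in[0,\alpha]$ are nondecreasing, $\alpha<1$, and the relaxation parameters satisfy
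\begin{equation}\label{YTcond}
0<\inf_k\lambda_k\le\sup_k\lambda_k\le
2\frac{\delta-\alpha[\alpha(1+\alpha)+\alpha\delta+\sigma]}{\delta[1+\alpha(1+\alpha)+\alpha\delta+\sigma]}
\end{equation}
for some $\delta,\sigma>0$. The widest published range that we know for general convex problems is
\begin{equation}\label{old}
\Delta:=\lambda\alpha(1+\alpha)-(2-\lambda)(1-\alpha)^2<0,
\end{equation}
where $\lambda$ bounds the relaxation parameters. See Attouch and Cabot \cite{AC}, Alves et al.\ \cite{AEGM} and Maul\'en et al.\ \cite{MFP}. For $\lambda=1$ it reads $\alpha<1/3$.

Larger inertia has been justified under further assumptions. Goldstein et al.\ \cite{GOSB} take both blocks strongly convex and one of them quadratic. Patrinos et al.\ \cite{PSB} need one quadratic term and a small step size. Maul\'en et al.\ \cite{MFP} also study quasi-contractive operators, but strong convexity or smoothness alone does not make the Douglas-Rachford operator quasi-contractive. Poon and Liang \cite{PL} showed by a local linearization that, when one block is smooth, the effect of inertia depends on the penalty parameter.

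Our aim is to find how far (\ref{old}) can be exceeded when one block is strongly convex or smooth, with any modulus and without being quadratic. We measure this regularity, relative to the penalty parameter, by a number $\kappa\ge0$ defined in Section 2. With $\theta=\kappa/(1+\kappa)$, the two relevant conditions are
\begin{gather}
\lambda<\frac{2(1+\alpha)}{1+2\alpha},\label{C1}\\
\Delta<\theta\lambda^2\alpha(1+\alpha)+2\lambda\sqrt{\theta\alpha(2-\lambda)}.\label{C2}
\end{gather}

The contributions are as follows. (i) We prove convergence under (\ref{C1}) and (\ref{C2}) whenever $\alpha\le1/2$ or $\kappa\le1/9$, and under (\ref{C1}) alone whenever $\kappa\lambda\ge4\alpha$. (ii) We show that (\ref{C1}) and (\ref{C2}) are necessary for every $\kappa>0$. In these cases the convergence region is therefore determined exactly. (iii) We show that the two conditions are not sufficient for all $(\alpha,\lambda,\kappa)$.

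The proof uses two ideas from control theory: the multipliers of Zames and Falb \cite{ZF} and the continuation argument of Megretski and Rantzer \cite{MR}. Methods of this kind were applied to optimization algorithms in \cite{LRP} and to the linear convergence of ADMM in \cite{NLRPJ}. The main new step is an explicit pair of multipliers that works all the way to the boundary of (\ref{C2}).

Section 2 collects the facts we need on Douglas-Rachford splitting. Section 3 contains the convergence theorem and its converse. Section 4 compares the parameter ranges and constructs the periodic orbit. Section 5 concludes.

\section{Preliminaries}

We use the notation and standard results of \cite{BaC}. In particular, $\Gamma_0(H)$ is the class of proper lower semicontinuous convex functions on $H$, $\iota_C$ is the indicator function of $C$, and $\rightharpoonup$ denotes weak convergence. Put
$$
f(y)=F^*(-M^*y),\qquad g(y)=G^*(-N^*y)+\langle y,b\rangle .
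$$
The dual of (\ref{P}) is to maximize $-f-g$. Throughout, we assume that the Lagrangian $F(u)+G(v)+\langle y,Mu+Nv-b\rangle$ has a saddle point $(u^\circ,v^\circ,y^\circ)$. Then $f,g\in\Gamma_0(H)$, and the primal and dual optimal values $v(P)$ and $v(D)$ are equal.

Fix a penalty parameter $\gamma>0$. We say that (\ref{P}) \emph{has modulus} $\kappa\ge0$ if one of the following holds:
$$
\textrm{(A1)}\quad G-\frac{\kappa\gamma}{2}\|N\cdot\|^2\ \textrm{ is convex};\qquad\qquad
\textrm{(A2)}\quad g-\frac{\kappa}{2\gamma}\|\cdot\|^2\ \textrm{ is convex}.
$$
If $G$ is $\sigma$-strongly convex and $N\ne0$, then (A1) holds with $\kappa=\sigma/(\gamma\|N\|^2)$. If $\nabla G$ is $L$-Lipschitz and $NN^*\succeq\sigma I$, then (A2) holds with $\kappa=\gamma\sigma/L$. Every problem has modulus $0$, and a problem with modulus $\kappa$ has every smaller modulus. If the regular block is $F$, one exchanges the blocks before running the method.

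For $z\in H$ let
\begin{equation}\label{split}
y=\Prox_{\gamma g}z,\quad n=z-y,\quad x=\Prox_{\gamma f}(y-n),\quad r=y-x,\quad m=n-r .
\end{equation}
These vectors are characterized by $z=y+n$, $r=y-x=n-m$, $n\in\gamma\partial g(y)$ and $-m\in\gamma\partial f(x)$. The Douglas-Rachford operator $T:z\mapsto z-r$ is firmly nonexpansive. It fixes $w^\circ=y^\circ+n^\circ$, where $n^\circ=\gamma Mu^\circ$. We set $c=n-n^\circ$ under (A1) and $c=y-y^\circ$ under (A2), choosing one of the two if both hold.

\begin{lemma}\label{graphs}
There are nonnegative $\Phi_1,\Phi_2\in\Gamma_0(H)$, vanishing at $0$, such that for all $z\in H$
\begin{equation}\label{Phi}
c\in\partial\Phi_1\big(z-w^\circ-(1+\kappa)c\big),\qquad r-c\in\partial\Phi_2(z-w^\circ-r-c).
\end{equation}
In particular, $\langle r,z-w^\circ-r\rangle\ge\kappa\|c\|^2$.
\end{lemma}

\begin{proof}
The class of graphs of subdifferentials is preserved by translation, by inversion, by positive scaling of a component and by changing the sign of both components.

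Assume (A1). The function $g^*$ is the lower semicontinuous hull of $a\mapsto\inf\{G(v):b-Nv=a\}$, so $g^*-\frac{\kappa\gamma}2\|\cdot\|^2$ is convex. Hence the pairs $(y-\kappa n,n)$ lie in the graph of a subdifferential, and so do the pairs $(x,-m)$. Subtracting their values at $z=w^\circ$ gives (\ref{Phi}). Under (A2), use the pairs $(n-\kappa y,y)$ and $(m,-x)$ instead.

Taking $z=w^\circ$ gives $0\in\partial\Phi_l(0)$ for $l=1,2$, so we may normalize $\min\Phi_l=\Phi_l(0)=0$. The last assertion is the sum of the two monotonicity inequalities with respect to $(0,0)$.
\end{proof}

An \emph{orbit} is a sequence $(w^k)_{k\ge1}$ such that, for $k\ge2$,
\begin{equation}\label{orbit}
d^k=w^k-w^{k-1},\qquad z^k=w^k+\alpha_kd^k,\qquad w^{k+1}=z^k-\lambda_kr^k .
\end{equation}
Here $r^k$ and $c^k$ are the vectors attached to $z^k$ above, $\alpha_k\ge0$, $\sup\alpha_k<1$, $\inf\lambda_k>0$ and $\lambda_k\le2$. Note that $\lambda_kr^k=\alpha_kd^k-d^{k+1}$. We call the orbit \emph{summable} if $\sum_k\|d^k\|^2<\infty$.

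The next lemma is the argument of \cite{AA}, written with the weights $t_k=1+\sum_{j\ge k}\alpha_k\cdots\alpha_j$ of \cite{AC}. These weights are bounded and satisfy $t_k=1+\alpha_kt_{k+1}$.

\begin{lemma}\label{energy}
For an orbit, let $\varphi_k=\|w^k-w^\circ\|^2$ and $E_k=t_k\varphi_k-(t_k-1)\varphi_{k-1}$. Then $\limsup E_k\ge0$ and
\begin{equation}\label{E}
E_{k+1}-E_k\le t_{k+1}\big[\alpha_k(1+\alpha_k)\|d^k\|^2-\lambda_k(2-\lambda_k)\|r^k\|^2-2\kappa\lambda_k\|c^k\|^2\big].
\end{equation}
If the orbit is summable, then $\sum_k(\|r^k\|^2+\kappa\|c^k\|^2)<\infty$ and $(z^k)$ converges weakly to a fixed point of $T$.
\end{lemma}

\begin{proof}
By Lemma \ref{graphs},
$$\varphi_{k+1}\le\|z^k-w^\circ\|^2-\lambda_k(2-\lambda_k)\|r^k\|^2-2\kappa\lambda_k\|c^k\|^2 .$$
Also $\|z^k-w^\circ\|^2=\varphi_k+\alpha_k(\varphi_k-\varphi_{k-1})+\alpha_k(1+\alpha_k)\|d^k\|^2$. Multiplying by $t_{k+1}$ gives (\ref{E}). Since $\varphi_k\ge0$, the identity
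\begin{equation}\label{avg}
\varphi_k=(1-1/t_k)\varphi_{k-1}+E_k/t_k
\end{equation}
excludes $\limsup E_k<0$.

Let the orbit be summable. Then $\sum\|r^k\|^2<\infty$, and (\ref{E}) shows that $(E_k)$ converges and $\sum\kappa\|c^k\|^2<\infty$. By (\ref{avg}), $(\varphi_k)$ converges. Since $T$ is firmly nonexpansive, this argument with $\kappa=0$ applies to any fixed point in place of $w^\circ$. Finally, $z^k-w^k\to0$ and $z^k-Tz^k\to0$. The demiclosedness principle and Opial's lemma give the weak convergence.
\end{proof}

\section{Convergence region of the inertial ADMM}

The method of \cite{YT} is the following. We assume that its subproblems have solutions. This is automatic when $M$ and $N$ are bounded below.

\begin{algorithm}[H]
\caption{The inertial ADMM of \cite{YT}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $y^1\in H$, $v^1\in H_2$, $p^1=0$. For $k=1,2,\dots$, compute
\STATE $u^{k+1}\in\arg\min_u\{F(u)+\langle y^k,Mu\rangle+\frac\gamma2\|Mu+Nv^k-b\|^2\}$ and $\rho^k=Mu^{k+1}+Nv^k-b$;
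\STATE $v^{k+1}\in\arg\min_v\{G(v)+\langle y^k+\alpha_{k+1}p^k,Nv\rangle+\frac\gamma2\|N(v-v^k)+(1+\alpha_{k+1})\lambda_k\rho^k\|^2\}$;
\STATE $y^{k+1}=y^k+\alpha_{k+1}p^k+\gamma[N(v^{k+1}-v^k)+(1+\alpha_{k+1})\lambda_k\rho^k]$;
\STATE $p^{k+1}=\alpha_{k+1}[p^k+\gamma\lambda_k\rho^k]$.
\end{algorithmic}
\end{algorithm}

Our main result is the next theorem. Case (a) is essentially known \cite{AC,AEGM}, and we include it because the proof of (b) and (c) starts from it.

\begin{theorem}\label{main}
Let problem (\ref{P}) have a saddle point and modulus $\kappa\ge0$, and put $\theta=\kappa/(1+\kappa)$. Let $\alpha_k\in[0,1)$ with $\alpha_k\to\alpha<1$. Let $\lambda_k\in(0,2)$ with $\inf\lambda_k>0$, and put $\lambda=\limsup\lambda_k$. Assume one of the following:
\begin{itemize}
\item[\rm(a)] (\ref{old}) holds;
\item[\rm(b)] $\lambda_k\to\lambda$, (\ref{C1}) and (\ref{C2}) hold, and either $\alpha\le1/2$ or $\kappa\le1/9$;
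\item[\rm(c)] $\lambda_k\to\lambda$, (\ref{C1}) holds, and $\kappa\lambda\ge4\alpha$.
\end{itemize}
Then the iterates of Algorithm \ref{alg} and $x^k=y^k+\gamma\rho^k$ have the following properties:
\begin{itemize}
\item[\rm(i)] $(Mu^k)$ and $(Nv^k)$ converge weakly. If $M$ and $N$ are bounded below, then $(u^k,v^k)$ converges weakly to a solution of (\ref{P});
\item[\rm(ii)] $Mu^{k+1}+Nv^k\to b$ strongly;
\item[\rm(iii)] $(y^k)$ and $(x^k)$ converge weakly to the same dual solution $y^*$;
\item[\rm(iv)] if $f$ or $g$ is uniformly convex, then $y^*$ is the only dual solution and $y^k\to y^*$ strongly;
\item[\rm(v)] $F(u^{k+1})+G(v^k)\to v(P)$ and $-f(x^k)-g(y^k)\to v(D)=v(P)$.
\end{itemize}
\end{theorem}

The proof needs three lemmas about a Hermitian form. Fix $\alpha\in[0,1)$ and $\lambda\in(0,2)$. For $\zeta=e^{i\omega}$ write
$$
\xi=2-2\cos\omega,\qquad q=1+\alpha-\alpha\bar\zeta,\qquad h=1-\alpha+\alpha\xi,\qquad
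\nu=1+\frac2\lambda\Big(\frac\zeta q-1\Big).
$$
Then $q=h+\alpha\zeta$, $|q|^2=1+\alpha(1+\alpha)\xi$ and $\im\nu=2h\sin\omega/(\lambda|q|^2)$. For $\zeta\ne1$ and $d\in\mathbb C$ put
$$
z=\frac{qd}{1-\bar\zeta},\qquad r=\frac{(\alpha-\zeta)d}{\lambda}.
$$
These are the relations (\ref{orbit}) at the frequency $\omega$. They give $z-\lambda r=\zeta z/q$, and hence
\begin{equation}\label{static}
\begin{gathered}
z-2r=\nu z,\\
\re[\bar r(z-r)]=\frac{\alpha(1+\alpha)}{2\lambda}|d|^2-\Big(1-\frac\lambda2\Big)|r|^2
=\frac{\Delta-\alpha(2-\lambda)\xi}{2\lambda^2}|d|^2 .
\end{gathered}
\end{equation}

A pair $(\phi_1,\phi_2)$ of functions on the unit circle is \emph{admissible} if
$$
\phi_l(\zeta)=\mu_0+\sum_{j\ne0}\mu_{l,j}(1-\zeta^j),\qquad \mu_0>0,\quad\mu_{l,j}\ge0,\quad\sum_j|j|\mu_{l,j}<\infty .
$$
Thus $\phi_1(1)=\phi_2(1)>0$, and all nonconstant Fourier coefficients are nonpositive. For $(d,c)\in\mathbb C^2$ define
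\begin{equation}\label{Q}
Q=\re\Big[\phi_1\,\bar c\,\big(z-(1+\kappa)c\big)+\phi_2\,\overline{(r-c)}\,(z-r-c)\Big].
\end{equation}
If $\phi_1=\phi_2=\phi$, this reduces to
\begin{equation}\label{Qeq}
Q=\re\big[\phi\,\big(\bar r(z-r)+\bar cr-\bar rc-\kappa|c|^2\big)\big].
\end{equation}
We call $(\alpha,\lambda)$ \emph{certified} if there are an admissible pair and $\varepsilon>0$ such that $Q\le-\varepsilon(|d|^2+|c|^2)$ for all $\zeta\ne1$ and all $d,c$.

\begin{lemma}\label{apriori}
Let $\kappa>0$ and let $(\alpha,\lambda)$ be certified. There are $\delta,C>0$ such that every summable orbit with $|\alpha_k-\alpha|\le\delta$ and $|\lambda_k-\lambda|\le\delta$ for all $k\ge k_0\ge2$ satisfies
$$
\sum_{k\ge k_0}\|d^k\|^2\le CX_0^2,\qquad X_0=\|w^{k_0}-w^\circ\|+\|w^{k_0-1}-w^\circ\| .
$$
\end{lemma}

\begin{proof}
Translate so that $w^\circ=0$, and take $\delta\le\frac12\min\{1-\alpha,\lambda\}$. Below, $K$ denotes constants that depend only on $\alpha,\lambda,\kappa,\phi_1,\phi_2$. Redefine $z^k=r^k=c^k=d^k=0$ for all integers $k<k_0$. Then (\ref{Phi}) holds for every $k\in\mathbb Z$. By Lemma \ref{energy}, the sequence $z$ is bounded and $d,r,c\in\ell^2(\mathbb Z;H)$. Let $X^2=\|d\|^2+\|c\|^2$, with $\ell^2$ norms, and let $(Sd)^k=d^{k+1}$. From (\ref{orbit}),
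\begin{equation}\label{nominal}
r=\lambda^{-1}(\alpha-S)d+\epsilon_1,\qquad (I-S^{-1})z=(1+\alpha-\alpha S^{-1})d+\epsilon_2,
\end{equation}
where $\|\epsilon_1\|+\|\epsilon_2\|\le K(\delta X+X_0)$.

For $k\ge k_0$ we have $|t_k-(1-\alpha)^{-1}|\le K\delta$. Summing (\ref{E}) therefore gives
$$
\Sigma_0:=\frac{\alpha(1+\alpha)}{2\lambda}\|d\|^2-\Big(1-\frac\lambda2\Big)\|r\|^2-\kappa\|c\|^2\ge-K(\delta X^2+X_0^2).
$$
Write the two inclusions (\ref{Phi}) as $a_l^k\in\partial\Phi_l(b_l^k)$. Then $\Phi_l(b_l^k)=0$ for $k<k_0$, and $0\le\Phi_l(b_l^k)\le\langle a_l^k,b_l^k\rangle\to0$ as $k\to\infty$. Hence, for every $j\ne0$,
$$
\Sigma_{l,j}:=\sum_k\langle a_l^k,b_l^k-b_l^{k+j}\rangle\ge\sum_k\big(\Phi_l(b_l^k)-\Phi_l(b_l^{k+j})\big)=0 .
$$

Since $\|(I-S^j)z\|\le|j|\,\|(I-S^{-1})z\|$, the expression $\mu_0\Sigma_0+\sum_{l,j}\mu_{l,j}\Sigma_{l,j}$ is a bounded quadratic form in the four $\ell^2$ sequences $d,c,r$ and $(I-S^{-1})z$. Dropping $\epsilon_1$ and $\epsilon_2$ in (\ref{nominal}) changes it by at most $K(\delta X+X_0)(X+X_0)$. Now take Fourier series in each coordinate of an orthonormal basis, so that $S$ becomes multiplication by $\zeta$. By Parseval's identity, (\ref{static}) and (\ref{Qeq}), the form without $\epsilon_1,\epsilon_2$ is the mean of $Q$ over the circle, summed over the coordinates. It is thus at most $-\varepsilon X^2$. Consequently,
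$$\varepsilon X^2\le K(\delta X+X_0)(X+X_0).$$
Choosing $\delta$ with $K\delta\le\varepsilon/2$ proves the lemma.
\end{proof}

We next describe the boundary of (\ref{C2}). Suppose that (\ref{C1}) holds and $\Delta>0$, so that $\alpha>0$. There is a unique $\theta_*>0$ that gives equality in (\ref{C2}), and (\ref{C2}) means $\theta>\theta_*$. Define $s>0$, $\beta$, $e$ and $R$ by
$$
\theta_*\lambda^2=\alpha(2-\lambda)s^2,\qquad\beta=1-\alpha,\qquad e=\alpha s,\qquad R=\beta^2+2e+(1+\alpha)e^2 .
$$
The equality becomes $\lambda\alpha(1+\alpha)=(2-\lambda)R$, and (\ref{C1}) becomes $R<(1+\alpha)^2$. Hence
\begin{equation}\label{crit}
\theta_*\lambda=\frac{(1+\alpha)e^2}{R},\qquad
\theta_*(2-\lambda)=\frac{\alpha(1+\alpha)^2e^2}{R^2},\qquad s<\frac2{1+\alpha}.
\end{equation}
By (\ref{static}), $|q|^2(1-|\nu|^2)=2\lambda^{-2}\xi(\Delta-\alpha(2-\lambda)\xi)$. It follows that
\begin{equation}\label{square}
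|q|^2\big(|\nu|^2-1+2\theta_*\big)=\frac{2\theta_*}{s^2}(\xi-s)^2 .
\end{equation}
At $\xi=s$ we have $\im\nu\ne0$ and $|\nu|^2=1-2\theta_*$. In particular $\theta_*<1/2$. We put $\kappa_*=\theta_*/(1-\theta_*)$.

\begin{lemma}\label{critical}
Let (\ref{C1}) hold and $\Delta>0$. If $\alpha\le1/2$ or $\theta_*\le1/10$, then there is an admissible pair for which the form (\ref{Q}) with $\kappa=\kappa_*$ is nonpositive.
\end{lemma}

\begin{proof}
In this proof we write $\theta,\kappa$ for $\theta_*,\kappa_*$.

\emph{Step 1: a family of pairs with $Q\le0$.} Let $\phi_l=A_l+iB_l$ with $A_l,B_l$ real, and let $z'=z-2c$. Using $z-2r=\nu z$, we obtain
\begin{gather*}
-4Q=Q_1|z'|^2+Q_2|z|^2-2\re(Q_3\overline{z'}z),\\
Q_1=(1+\kappa)A_1-A_2,\quad Q_2=|\nu|^2A_2-(1-\kappa)A_1,\quad Q_3=\kappa A_1+i(\nu B_2-B_1).
\end{gather*}
Put $U=(\xi-s)^2$, $\eta=4\sin^2\omega=\xi(4-\xi)$, $h_*=\beta+e$ and
$$
\tau=\frac{2h_*-h}{h_*^2},\quad Y=1+\alpha+\alpha^2\tau,\quad L_1=2\cos\omega+2\alpha\tau-(2-\lambda)Y,\quad L_2=\lambda Y .
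$$
For a number $\ell>0$, let $P_l=A_l+iB_l$ with
$$
A_1=(1-\theta)(U+\ell\eta),\qquad A_2=(1-\theta)U+\ell\eta,\qquad B_l=2\theta\ell L_l\sin\omega .
$$
For the pair $(P_1,P_2)$ we find
\begin{gather*}
Q_1=\theta U,\qquad Q_2=(|\nu|^2-1+2\theta)(U+\ell\eta)-\theta|\nu|^2U,\\
Q_3=\theta U+4i\theta\ell\sin\omega\,(Y\zeta/q-\zeta-\alpha\tau).
\end{gather*}
Since $Y-q=\alpha^2\tau+\alpha\bar\zeta$ and $q=h+\alpha\zeta$, we have $\zeta(Y-q)-\alpha\tau q=\alpha(1-\tau h)=\alpha^3U/h_*^2$. Therefore
$$
qQ_3=\theta U(q+i\chi\sin\omega),\qquad\chi=4\ell\alpha^3/h_*^2 .
$$
Let $\Gamma=2s+\alpha(1+\alpha)s^2$. Then $\Gamma<4$ by (\ref{crit}), and $U-s^2|q|^2=\xi(\xi-\Gamma)$. With (\ref{square}) and $\im q=\alpha\sin\omega$, this yields
$$
|q|^2(Q_1Q_2-|Q_3|^2)=\frac{\theta^2U^2\xi}{s^2}\Big\{2(1-\theta)(\xi-\Gamma)+\Big(2\ell-\frac{\chi s(2e+\chi s)}4\Big)(4-\xi)\Big\}.
$$
The expression in braces is affine in $\xi$ and positive at $\xi=4$. It is nonnegative at $\xi=0$ provided that
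\begin{equation}\label{det}
2\Gamma+\chi s(2e+\chi s)\le8\ell .
\end{equation}
Since $Q_1>0$ for $\xi\ne s$, condition (\ref{det}) and continuity give $Q\le0$ for all $\zeta\ne1$.

Each $P_l$ is a Laurent polynomial $\sum_{|j|\le2}p_{l,j}\zeta^j$ with real coefficients, and $P_1(1)=P_2(1)=(1-\theta)s^2>0$. Let $\tau^0=(2h_*-1-\alpha)/h_*^2$, $Y^0$ and $L_l^0$ be the values of $\tau,Y$ and $L_l$ at $\cos\omega=0$. Put $J=\theta\alpha^2(\lambda\alpha+2\beta)/h_*^2$. Then
\begin{gather*}
p_{l,\pm1}=-2(1-\theta)(2-s)\pm\theta\ell L_l^0,\\
p_{1,\pm2}=(1-\theta)(1-\ell)\pm\ell(\theta+J),\qquad p_{2,\pm2}=1-\theta-\ell\pm\ell\theta\lambda\alpha^3/h_*^2 .
\end{gather*}
In particular,
\begin{equation}\label{p2}
1-\theta-\ell(1+J)\le p_{l,\pm2}\le1-\theta-\ell(1-2\theta-J).
\end{equation}

\emph{Step 2: the case $\alpha\le1/2$.} Take $\ell=2$ and $\phi_l=P_l$. Since $\beta\ge1/2$, we have $R\ge3e$ and $h_*^2\ge4\beta e\ge2e$. The quotient $e^2/R$ increases with $e$, and $e<2\alpha/(1+\alpha)$. Hence (\ref{crit}) gives
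$$
\theta\lambda\le\frac{4\alpha^2}{(1+\alpha)^3}\le\frac8{27},\qquad\theta(2-\lambda)\le\frac\alpha4\le\frac18,\qquad\theta\lambda\le\frac{h_*^2}4 .
$$
Adding the first two bounds gives $\theta<1/4$. We have $\chi s=8\alpha^2e/h_*^2\le1$ and $e<1$, so (\ref{det}) holds. Since $\lambda\alpha+2\beta=\lambda+\beta(2-\lambda)$ and $h_*\ge\beta$, we get $J\le\frac14(\frac14+\frac14)=\frac18$. By (\ref{p2}), $p_{l,\pm2}\le-1+3\theta+2J\le0$.

It remains to show that $\theta|L_l^0|\le(1-\theta)(2-s)$. The right side is at least $\frac{3\alpha}{2(1+\alpha)}\ge\alpha$. Since $h_*\ge1/2$, we have $-2\le\tau^0\le1/(1+\alpha)$, and so $0\le Y^0\le5/3$. Thus
$$
0\le\theta L_2^0\le\frac{20\alpha^2}{3(1+\alpha)^3}\le\frac{40\alpha}{27(1+\alpha)}\le\frac{3\alpha}{2(1+\alpha)} .
$$
Next, $L_1^0=2\alpha\tau^0-(2-\lambda)Y^0$. If $\tau^0\ge0$, then $\theta|L_1^0|\le\max\{\alpha/2,5\alpha/12\}\le\alpha$. If $\tau^0<0$, then $2e<3\alpha-1\le\alpha$, so $s<1/2$, and $\theta|L_1^0|\le\frac12+\frac5{24}<\frac98\le(1-\theta)(2-s)$. The pair is therefore admissible.

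\emph{Step 3: the case $\alpha>1/2$ and $\theta\le1/10$.} We first show that $e<\beta^2$. Otherwise put $a=(1+\alpha)e\ge(1+\alpha)\beta^2$. Then $R\le e(3+a)$, and adding the two identities in (\ref{crit}) gives
$$
(10\theta-1)(3+a)^2\ge4a^2+9a+5\alpha(1+\alpha)^2-9>\alpha(2\alpha-1)(7\alpha+4)>0,
$$
a contradiction. It follows that $s<\beta$, $(1+\alpha)e\le3/8$ and $R\le\frac{27}8\beta^2$. The minimum of $\frac{27}8(1-\alpha)^2+\alpha(1+\alpha)$ is $\frac{52}{35}$, so
$$
\lambda=\frac{2R}{R+\alpha(1+\alpha)}\le\frac{27}4\cdot\frac{35}{52}\beta^2\le\frac{23}5\beta^2 .
$$

Take $\ell=3\beta/2$. Then $2\Gamma\le19\beta/4$, $\chi s\le6\alpha^2\beta\le\min\{1,6\beta\}$ and $2e\le\beta$. The left side of (\ref{det}) is at most $19\beta/4+7\beta<8\ell$, so (\ref{det}) holds. Define
$$
\phi_l(\zeta)=P_l(\zeta)\sum_{j\in\mathbb Z}\alpha^{|j|}\zeta^j .
$$
The common factor is positive on the circle. Hence we still have $Q\le0$ and $\phi_1(1)=\phi_2(1)>0$. The coefficient of $\zeta^{\pm j}$ in $\phi_l$ is $\alpha^jP_l(\alpha^{\mp1})$ for $j\ge2$, and $\alpha P_l(\alpha^{\mp1})-(\alpha^{-1}-\alpha)p_{l,\pm2}$ for $j=1$. So it suffices to prove $p_{l,\pm2}\ge0$ and $P_l(\alpha^{\pm1})\le0$.

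The first inequality follows from (\ref{p2}), because
$$
\ell(1+J)\le\frac32\Big(\beta+\frac{\alpha^3\beta}2+\frac{\alpha^2}5\Big)\le\frac32\cdot\frac{93}{160}<\frac9{10}\le1-\theta .
$$
Here we used that the bracket decreases on $[1/2,1]$.

For the second, evaluate all Laurent polynomials at $\zeta=\alpha^{\pm1}$, and put $\Omega=\alpha^{-1}-\alpha\ge2\beta$. At these points $\xi=-\beta^2/\alpha$, $\eta=-\Omega^2$, $h=\alpha\beta$ and $P_l\le A_l+\theta\ell\Omega|L_l|$. Moreover,
$$
U\le\frac{4\beta^4}{\alpha^2}=\frac{8\beta}{3(1+\alpha)^2}\,\ell\Omega^2\le\frac{16}{27}\ell\Omega^2,
\qquad\textrm{so}\qquad A_2\le A_1\le-\frac{11}{30}\ell\Omega^2 .
$$
From $\beta\le h_*\le\beta+\beta^2$ we get $1/h_*\le\tau\le(1+\beta)/\beta$, and hence $|\beta\tau-1|\le\beta$. Using $\alpha^2\beta\le4/27$, we obtain
\begin{gather*}
0\le L_2\le\frac{\lambda(1+\alpha^2\beta)}{\beta}\le\frac{16}3\beta\le\frac83\Omega,\\
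|L_1-L_2|=\Big|\frac{\beta^2}\alpha+2\alpha(\beta\tau-1)\Big|\le\frac{\beta(\beta+2\alpha^2)}\alpha\le\Omega .
\end{gather*}
Thus $\theta|L_l|\le\frac{11}{30}\Omega$, which gives $P_l(\alpha^{\pm1})\le0$.
\end{proof}

\begin{lemma}\label{cert}
Let $\kappa>0$, and let $\alpha,\lambda,\kappa$ satisfy the inequalities in {\rm(b)} or {\rm(c)} of Theorem \ref{main}. Then $(a,\lambda)$ is certified for every $a\in[0,\alpha]$.
\end{lemma}

\begin{proof}
For $\alpha>0$, condition (\ref{C2}) can be written as
$$
\lambda(1-\theta\lambda)<\frac{(2-\lambda)(1-\alpha)^2+2\lambda\sqrt{\theta\alpha(2-\lambda)}}{\alpha(1+\alpha)},
$$
and the right side decreases with $\alpha$. For $\alpha=0$ the condition always holds. The other hypotheses also persist when $\alpha$ is lowered, so we only need to treat $a=\alpha$.

Consider first the admissible pair $\phi_1=\phi_2=1-\alpha\bar\zeta$. We have
\begin{equation}\label{W}
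z-r=W(\zeta)r,\qquad W(\zeta)=\lambda-1-\frac{\lambda}{(1-\bar\zeta)(1-\alpha\bar\zeta)},
\end{equation}
and $\re\,(1-\bar\zeta)^{-1}=1/2$. So (\ref{Qeq}) gives
\begin{equation}\label{causal}
Q\le-\Psi(\omega)|r|^2+2\alpha|\sin\omega|\,|r|\,|c|-\kappa(1-\alpha\cos\omega)|c|^2,
\end{equation}
where $\Psi(\omega)=\lambda/2+(1-\lambda)(1-\alpha\cos\omega)$. Condition (\ref{C1}) says that $\Psi(\pi)>0$, and $(1+\alpha)\Psi(0)=\alpha\lambda+(1-\alpha)\Psi(\pi)$. Hence $\min\Psi>0$. In case (c), for $\sin\omega\ne0$,
$$
\kappa(1-\alpha\cos\omega)\Psi(\omega)\ge\kappa\,\frac{(1+\alpha)(1-\cos\omega)}2\cdot\frac{(1+\cos\omega)\Psi(0)}2>\alpha^2\sin^2\omega .
$$
The right side of (\ref{causal}) is then negative definite in $(|r|,|c|)$ for every $\omega$, and uniformly so by compactness. Since $|r|\ge(1-\alpha)|d|/\lambda$, this settles (c).

In case (b), there are $\kappa'\in[0,\kappa)$ and an admissible pair whose form is nonpositive when $\kappa$ is replaced by $\kappa'$. Indeed, if $\Delta\le0$, take $\kappa'=0$ and $\phi_1=\phi_2=1$, and use (\ref{static}). If $\Delta>0$, take $\kappa'=\kappa_*$ and use Lemma \ref{critical}, noting that $\kappa\le1/9$ implies $\theta_*<\theta\le1/10$. Since $\re\phi_1\ge\mu_0$, the form with $\kappa$ is at most $-(\kappa-\kappa')\mu_0|c|^2$. Add $\epsilon(1-\alpha\bar\zeta)$ to both $\phi_1$ and $\phi_2$. By (\ref{causal}), the new form is at most
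$$-(\kappa-\kappa')\mu_0|c|^2+2\epsilon|r||c|-\epsilon(\min\Psi)|r|^2,$$
which is negative definite for small $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $n^k=\gamma(b-Nv^k)$, $m^k=\gamma Mu^{k+1}$, $r^k=-\gamma\rho^k$, $z^k=y^k+n^k$ and $w^k=z^k-p^k$. The optimality conditions of the two subproblems are
\begin{equation}\label{opt}
-M^*x^k\in\partial F(u^{k+1}),\qquad-N^*y^k\in\partial G(v^k)\qquad(k\ge2).
\end{equation}
They imply $-m^k\in\gamma\partial f(x^k)$ and $n^k\in\gamma\partial g(y^k)$. So for $k\ge2$ these are the vectors that (\ref{split}) attaches to $z^k$. Steps 3 and 4 of the algorithm give $w^{k+1}=z^k-\lambda_kr^k$ and $p^{k+1}=\alpha_{k+1}(w^{k+1}-w^k)$. Thus $(w^k)$ is an orbit, which is the equivalence observed in \cite{YT}. We show that it is summable.

\emph{Case (a).} Choose $\varrho$ with $\alpha(1+\alpha)/(1-\alpha)^2<\varrho<(2-\lambda)/\lambda$. For large $k$,
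$$
\lambda_k(2-\lambda_k)\|r^k\|^2\ge\varrho\|d^{k+1}-\alpha_kd^k\|^2\ge\varrho(1-\alpha_k)\big(\|d^{k+1}\|^2-\alpha_k\|d^k\|^2\big).
$$
We have $t_k\to1/(1-\alpha)$ and $\alpha(1+\alpha)/(1-\alpha)+\varrho\alpha<\varrho$. So (\ref{E}) gives constants $0<K_1<K_2$ with $E_{k+1}-E_k\le K_1\|d^k\|^2-K_2\|d^{k+1}\|^2$ for large $k$. Summing and using $\limsup E_k\ge0$ proves summability. This argument applies to every orbit whose parameters satisfy (a).

\emph{Cases (b) and (c).} If $\kappa=0$, both cases are contained in (a), so let $\kappa>0$. Let $\mathcal A$ be the set of $a\in[0,\alpha]$ such that every orbit whose parameters eventually equal $(a,\lambda)$ is summable. By case (a), $0\in\mathcal A$.

Fix $a\in[0,\alpha]$, and take $\delta$ and $C$ for $(a,\lambda)$ from Lemmas \ref{cert} and \ref{apriori}. Suppose that some $a'\in\mathcal A$ satisfies $|a'-a|\le\delta$. We claim that every orbit with $|\alpha_k-a|\le\delta$ and $|\lambda_k-\lambda|\le\delta$ for $k\ge k_0$ is summable. Indeed, given $k_1>k_0$, replace its parameters by $(a',\lambda)$ for all $k>k_1$. The new orbit is summable and agrees with the old one up to the index $k_1$. Lemma \ref{apriori} gives $\sum_{k=k_0}^{k_1}\|d^k\|^2\le CX_0^2$. The right side does not depend on $k_1$, which proves the claim.

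The claim shows that $\mathcal A$ is both open and closed in $[0,\alpha]$. Hence $\alpha\in\mathcal A$. Applying the claim with $a=a'=\alpha$ shows that the orbit of the algorithm is summable.

It remains to derive (i)--(v). By Lemma \ref{energy}, $r^k\to0$, which is (ii), and $z^k\rightharpoonup w^*$ for some $w^*$. By (\ref{split}), the sequences $x^k,y^k,m^k,n^k$ are bounded.

(iii) This is the property found by Svaiter \cite{S} for the method without inertia. Let $y^k\rightharpoonup y^*$ along a subsequence, and put $n^*=w^*-y^*$. Along that subsequence, $x^k\rightharpoonup y^*$, $m^k\rightharpoonup n^*$ and $n^k\rightharpoonup n^*$. The Fenchel-Young equalities give
$$
f(x^k)+f^*(-m^k/\gamma)+g(y^k)+g^*(n^k/\gamma)=\gamma^{-1}\langle r^k,z^k-r^k\rangle\to0 .
$$
By weak lower semicontinuity, $f(y^*)+f^*(-n^*/\gamma)+g(y^*)+g^*(n^*/\gamma)\le0$. This forces $-n^*\in\gamma\partial f(y^*)$ and $n^*\in\gamma\partial g(y^*)$. So $y^*$ solves the dual problem and equals $\Prox_{\gamma g}w^*$. The weak cluster point is therefore unique, and the whole sequences converge weakly.

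(iv) We have
$$\langle y^k-y^*,n^k-n^*\rangle+\langle x^k-y^*,n^*-m^k\rangle=\langle r^k,z^k-r^k-w^*\rangle\to0,$$
and both terms on the left are nonnegative. Uniform monotonicity of $\partial g$ or $\partial f$, together with $r^k\to0$, gives $y^k\to y^*$. Uniqueness follows from strict convexity.

(v) The saddle point inequality and (\ref{opt}) give
$$
\langle y^\circ,r^k\rangle\le\gamma\big(F(u^{k+1})+G(v^k)-v(P)\big)\le\langle r^k,z^k-r^k-n^\circ\rangle .
$$
Also, by (\ref{opt}), $F(u^{k+1})+G(v^k)+f(x^k)+g(y^k)=\gamma^{-1}\langle r^k,z^k-r^k\rangle$. Both limits follow.

(i) We have shown that $Mu^k\rightharpoonup n^*/\gamma$ and $Nv^k\rightharpoonup b-n^*/\gamma$. If $M$ and $N$ are bounded below, they have bounded left inverses, so $(u^k,v^k)$ converges weakly to a feasible point. This point is optimal by (v) and weak lower semicontinuity.
\end{proof}

The next theorem shows that neither (\ref{C1}) nor (\ref{C2}) can be weakened, even to a non-strict inequality.

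\begin{theorem}\label{converse}
Let $\gamma,\kappa>0$, $\alpha_k\equiv\alpha\in[0,1)$ and $\lambda_k\equiv\lambda\in(0,2)$. If (\ref{C1}) or (\ref{C2}) fails, then there is a problem in dimension at most two, with a saddle point, modulus $\kappa$, $M=I$ and $N=-I$, on which $Mu^{k+1}+Nv^k\not\to b$ for some starting point.

Consequently, if $\alpha\le1/2$ or $\kappa\le1/9$, then {\rm(i)--(v)} hold for all problems with a saddle point and modulus $\kappa$, and for all starting points, if and only if (\ref{C1}) and (\ref{C2}) hold.
\end{theorem}

\begin{proof}
After scaling $F$ and $G$ we may take $\gamma=1$. Let $b=0$. In both examples below the origin is a saddle point. We start from $y^1\in\partial G(v^1)$. Then $w^1=y^1+v^1$ can be any vector, and (\ref{orbit}) also holds for $k=1$ with $w^0=w^1$. Since $d^{k+1}=\alpha d^k-\lambda r^k$, it suffices to show that $d^k\not\to0$.

Suppose that (\ref{C1}) fails. On $\mathbb R$, take $F=0$ and $G=\iota_{\{0\}}$, which satisfies (A1) for every $\kappa$. Then $w^{k+1}=(1-\lambda)((1+\alpha)w^k-\alpha w^{k-1})$. This recursion has one characteristic root in $(-\infty,-1]$ and one in $[0,1)$. If $w^0=w^1\ne0$, the first root occurs with a nonzero coefficient, so $d^k\not\to0$.

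Suppose that (\ref{C1}) holds and (\ref{C2}) fails. Then $\Delta>0$ and $\kappa_*\ge\kappa$. Choose $\zeta$ with $\xi=s$, so that $\nu$ is not real and $|\nu|^2=1-2\theta_*$. On $\mathbb R^2$, take $G(v)=\frac{\kappa_*}2v_1^2+\iota_{\{0\}}(v_2)$, and let $F$ be the indicator function of a line through the origin. Then
$$
2T-I=(2\Prox_f-I)(2\Prox_g-I)=\begin{pmatrix}-\cos\psi&\sin\psi\\ \sin\psi&\cos\psi\end{pmatrix}\begin{pmatrix}-|\nu|^2&0\\0&1\end{pmatrix},
$$
where any angle $\psi$ can be obtained by choosing the line. For $\cos\psi=2\re\nu/(1+|\nu|^2)$, this matrix has the eigenvalues $\nu$ and $\bar\nu$. The coordinate $a_k$ of $w^k$ along the eigenvector for $\nu$ satisfies
$$a_{k+1}=\frac\zeta q\big((1+\alpha)a_k-\alpha a_{k-1}\big).$$
The characteristic roots are $\zeta\ne1$ and $\alpha/q$, and $|\alpha/q|<1$. If $a_0=a_1\ne0$, the root $\zeta$ occurs with a nonzero coefficient. Again $d^k\not\to0$.

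The last assertion now follows from Theorem \ref{main}.
\end{proof}

\begin{remark}
Condition (\ref{YTcond}) implies case (a). Let $\bar\lambda$ be its right side and $t=(1-\alpha)(\delta+\alpha)$. The quotient $(2-\bar\lambda)/\bar\lambda$ increases strictly with $\sigma$, so
$$
\frac{2-\bar\lambda}{\bar\lambda}>\frac{\alpha t(t+1-\alpha)}{(1-\alpha)^2(1+\alpha)(t-\alpha)}\ge\frac{\alpha(1+\alpha)}{(1-\alpha)^2}.
$$
The last step holds because $t^2-\alpha(3+\alpha)t+\alpha(1+\alpha)^2$ has nonpositive discriminant. The qualification condition in \cite{YT} serves only to provide a saddle point, which we assume directly. In \cite{YT}, item (iv) is stated for $F^*$ and $G^*$. Its proof uses uniform monotonicity of $\partial f$ or $\partial g$, so we state it for $f$ and $g$.
\end{remark}

\begin{remark}
Case (b) can always be applied with $\min\{\kappa,1/9\}$ in place of $\kappa$. So every positive modulus enlarges (\ref{old}) for every $\alpha\in(0,1)$, whatever the penalty parameter. If the problem has a positive modulus, then a suitable choice of $\gamma$ makes $\kappa$ as large as we wish. By case (c), every pair $(\alpha,\lambda)$ that satisfies (\ref{C1}) can then be used.
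\end{remark}

\section{Examples}

\subsection{Parameter ranges}

For $\lambda=1$, condition (\ref{C2}) reads $3\alpha-1<\theta\alpha(1+\alpha)+2\sqrt{\theta\alpha}$. The exact bound on the inertia is therefore
$$\frac13+\frac{2}{3\sqrt3}\sqrt\kappa+O(\kappa)\qquad(\kappa\to0),$$
and it is about $0.509$ at $\kappa=1/9$. Table \ref{tab} gives the bounds on $\lambda$ for three values of $\alpha$. For $\alpha\le1/2$ we showed that $\theta_*<1/4$, so only (\ref{C1}) is active once $\kappa\ge1/3$.

\begin{table}[htbp]
\centering
\caption{Supremum of the $\lambda$ allowed by (\ref{C1}) and (\ref{C2}), rounded down.}\label{tab}
\begin{tabular}{c|c|cccc}
\hline
$\alpha$ & value used in \cite{YT} & $\kappa=0$, i.e.\ (\ref{old}) & $\kappa=1/99$ & $\kappa=1/9$ & $\kappa\ge1/3$\\
\hline
0.2 & 1.2496 & 1.454 & 1.566 & 1.714 & 1.714\\
0.3 & 0.9243 & 1.113 & 1.255 & 1.622 & 1.625\\
0.5 & -- & 0.500 & 0.603 & 1.035 & 1.500\\
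\hline
\end{tabular}
\end{table}

\subsection{A periodic orbit for large inertia}

The iterations in Theorem \ref{converse} are linear. For large inertia, nonlinear iterations can behave worse, so some restriction in case (b) is needed. The idea of building a cycle from roots of unity is taken from the work of Goujaud et al.\ \cite{GTD} on the heavy ball method.

\begin{theorem}
For every $\kappa\ge1$ there are constant parameters $\alpha,\lambda\in(0,1)$ satisfying (\ref{C1}) and (\ref{C2}), and a problem on $\mathbb R^4$ with a saddle point and modulus $\kappa$, on which Algorithm \ref{alg} enters a cycle with nonzero residual.
\end{theorem}

\begin{proof}
Condition (\ref{C1}) holds for every $\lambda<1$. Condition (\ref{C2}) then holds too, because $\theta\ge1/2$, while $\theta_*<1/2$ whenever $\Delta>0$.

Choose an integer $K_1$ so large that $\omega_1=2\pi/K_1$ satisfies $2\omega_1+\kappa\omega_1^2<1$. Let $\omega_0=2\pi/K$, where $K$ is a multiple of $K_1$. For $l=0,1$ put $\zeta_l=e^{i\omega_l}$ and $\xi_l=2-2\cos\omega_l$, and take $\lambda=2\xi_1/(2+\xi_1)<1$. With $W$ from (\ref{W}), define the following $K$-periodic sequences in $\mathbb C^2=\mathbb R^4$:
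$$
\hat n^k=\big(\lambda^{-1/2}\zeta_0^k,\ (\lambda/\xi_1)^{1/2}\zeta_1^k\big),\qquad
\hat y^k=\big(W(\zeta_0)\hat n^k_1,\ \hat n^k_2/W(\zeta_1)\big),\qquad \hat b^k=\hat y^k-\kappa\hat n^k .
$$
We claim that $K$ and $\alpha<1$ can be chosen so that $D_j=\langle\hat n^0,\hat b^0-\hat b^j\rangle>0$ for $0<|j|\le K/2$.

First let $\alpha=1$. Then $W(\zeta)=\lambda-1+\lambda\zeta/\xi$ and $\re W(\zeta_1)=0$, so
\begin{align*}
D_j={}&\Big[\Big(\frac1{\xi_0}+\frac12-\frac{1+\kappa}\lambda\Big)(1-\cos j\omega_0)+\frac{\sin\omega_0\sin j\omega_0}{\xi_0}\Big]\\
&-\Big[\frac{\kappa\lambda}{\xi_1}(1-\cos j\omega_1)+\frac{\sin j\omega_1}{\sin\omega_1}\Big].
\end{align*}
For large $K$ and $|j|\le K/2$, the first bracket is at least $j^2/6-|j|$, since $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$. The second bracket is bounded independently of $j$ and $K$. So $D_j>0$ outside a finite set of indices that does not depend on $K$.

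For fixed $j\ne0$, the first bracket tends to $j^2/2+j$ as $K\to\infty$. The identity $\sin j\omega_1/\sin\omega_1=\sum_{l=0}^{j-1}\cos((j-1-2l)\omega_1)$, valid for $j>0$, gives $|j-\sin j\omega_1/\sin\omega_1|\le\omega_1j^2$ for all $j$. Since $\lambda\le\xi_1$, the limit of $D_j$ is at least $j^2(1-2\omega_1-\kappa\omega_1^2)/2>0$. Thus all the inequalities hold for some $K$. They are strict and finitely many, so they persist for some $\alpha<1$. This proves the claim.

Let $C$ be the convex hull of the points $\hat n^k$. It contains their mean, which is $0$. Since $\langle\hat n^k-\hat n^i,\hat b^k\rangle=D_{k-i}\ge0$, the vector $\hat b^k$ is normal to $C$ at $\hat n^k$. Take
$$
F=\iota_{\{0\}\times\mathbb C},\qquad G=\iota_C+\frac\kappa2\|\cdot\|^2,\qquad M=I,\quad N=-I,\quad b=0,\quad\gamma=1 .
$$
Then (A1) holds, the origin is a saddle point, and $\hat y^k\in\partial G(\hat n^k)$. At $z^k=\hat y^k+\hat n^k$, formula (\ref{split}) gives $r^k=(\hat n_1^k,\hat y_2^k)\ne0$. The two components satisfy (\ref{W}) at $\zeta_0$ and $\zeta_1$, respectively. Hence $w^{k+1}=z^k-\lambda r^k$ defines a periodic orbit.

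Finally, the first iteration of Algorithm \ref{alg} gives $w^1=y^1+v^1$ and $w^2=w^1-\lambda(v^1_1,y^1_2)$. Every pair $(w^1,w^2)$ therefore arises from some starting point $(y^1,v^1)$, and the algorithm can be started on this orbit.
\end{proof}

\section{Conclusions}

We extended the convergence theorem of \cite{YT} beyond the range (\ref{old}) for problems with one strongly convex or smooth block. For $\kappa>0$, the conditions (\ref{C1}) and (\ref{C2}) are always necessary. They are also sufficient when $\alpha\le1/2$, when $\kappa\le1/9$, and when $\kappa\lambda\ge4\alpha$. For problems that only have modulus $0$, our parameter range is the known one. The exact region for $\alpha>1/2$ and $1/9<\kappa<4\alpha/\lambda$ remains open, and Section 4.2 shows that it can be smaller than (\ref{C1}) and (\ref{C2}) predict.

\end{document}
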